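# The noisy Lorenz attractor as a stochastic oscillator: uniform spectral gap and the weak-noise limit of the $Q$-function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic asymptotic phase of a diffusion is the argument of its slowest decaying Koopman eigenfunction, the $Q$-function. Kreider, Thomas and Li found numerically that the noisy Lorenz system has such a phase. We study the weak-noise limit rigorously. For strongly dissipative Lorenz attractors, including the classical one, we prove that the generator has a spectral gap independent of the noise. All its eigenvalues in a fixed half-plane converge to finitely many resonances of the flow. After a change of speed along its orbits, each such attractor is robustly oscillatory for all weak noise, and so is every nearby system. The $Q$-function then converges to a distribution close to a geometric phase factor, although its argument varies by at least $\pi$ on every ball.

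## 1. Introduction

Thomas and Lindner [22] proposed a phase for stochastic oscillators that does not refer to any limit cycle. If the slowest nontrivial mode of the backward Kolmogorov operator is complex, its eigenfunction is called the $Q$-function, and the argument of that function serves as the phase. The construction has been applied to noisy limit cycles, spiral sinks and heteroclinic cycles [19, 22].

Chaotic attractors are a harder test. Kreider, Thomas and Li [16] computed a $Q$-function for the Lorenz system with additive noise, whose Fokker–Planck spectrum had been studied numerically in [1]. Their solver assumes that a few modes dominate the transition density. However, a computation at one noise level cannot tell whether this structure belongs to the attractor or to the noise. As the noise weakens, eigenvalues might accumulate on the imaginary axis, as they do for a limit cycle. They might also arrive from high frequencies and displace the slowest pair.

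Existing theory does not exclude either possibility. Stochastic stability results for Lorenz systems concern the stationary measure [11, 15]. Dyatlov and Zworski [10] proved that viscous eigenvalues converge to Pollicott–Ruelle resonances on compact sets for Anosov flows, and they control all frequencies for contact Anosov flows. The Lorenz flow is dissipative, and its attractor contains an equilibrium. Without noise, it mixes exponentially [3], and related semiflows have discrete resonances in a strip [8]. To our knowledge, no noise-independent gap was known for a Lorenz attractor, and no chaotic attractor had been proved robustly oscillatory.

In this paper we prove both statements. We work with the time-$t$ map rather than the singular return map, because the stochastic flow is a small smooth perturbation of the time-$t$ map. We construct one Banach space on which all such perturbations are quasi-compact. This controls all frequencies at once.

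Several ideas are borrowed. Tsujii [23] proved quasi-compactness of time-$t$ maps for suspensions of angle-multiplying maps. The use of average expansion of covectors in a Sobolev space of small order comes from Tsujii [24] and DeWitt and Dolgopyat [9]. Norms defined by a supremum over foliations appear in [7]. Resonances near the imaginary axis for nearly constant return times go back to Pollicott [20].

Section 2 gives the assumptions and main results. Section 3 proves the uniform gap in five steps, and Section 4 constructs the oscillators and studies their $Q$-functions. Section 5 returns to the classical equations.

## 2. Mathematical preliminaries

### 2.1. The diffusion

We consider the Itô equation
$$dX=f(X)\,dt+\sqrt{2D}\,g(X)\,dW(t),\tag{2.1}$$
where $f$ and $g$ are smooth on $\mathbb R^3$ and $gg^T$ is nonsingular. The process is reflected conormally at the boundary of a smooth, bounded, connected domain $\Omega$. We assume that $f$ points strictly inward on $\partial\Omega$. The backward operator is
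$$\mathcal L^\dagger=f\cdot\nabla+D\sum_{ij}(gg^T)_{ij}\partial_i\partial_j ,$$
and $\mathcal L$ is its adjoint. For $D>0$ the semigroup is compact, and there is a unique stationary density $P_0$.

Following [16, 22], we call (2.1) *robustly oscillatory with ratio* $\upsilon>1$ if two conditions hold. First, it has simple eigenvalues $\lambda_1=\mu_1+i\omega_1$ and $\bar\lambda_1$, with a large quality factor $|\omega_1/\mu_1|$. Second, every other nonzero eigenvalue satisfies $\Re\lambda'<\upsilon\mu_1$. The backward eigenfunction $Q^*_{\lambda_1}$ is then the $Q$-function. By unique continuation, its argument is defined almost everywhere.

### 2.2. Lorenz attractors

Let $\varphi_t$ be the flow of $f$, and let $\Lambda$ be an attractor containing a hyperbolic equilibrium $0$. We call $\Lambda$ a *Lorenz attractor* if (L1) and (L2) below hold. This is the strongly dissipative geometric model of [5, 18], with the section slightly enlarged.

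**(L1)** There is a dominated splitting $E^s\oplus E^{cu}$ over $\Lambda$, in which the line $E^s$ is contracted and area in $E^{cu}$ is expanded. For some $q\in(1,2)$ and $t>0$,
$$\|d\varphi_t|E^s\|\,\|(d\varphi_t|E^{cu})^{-1}\|\,\|d\varphi_t|E^{cu}\|^q<1\quad\text{on }\Lambda .$$

By [4, §4], $E^s$ extends to an invariant $C^q$ line field near $\Lambda$, and hence to the basin of $\Lambda$. Its integral curves of length at most one are called *stable arcs*. Fix $0<\alpha<q-1$. Put $\ell_t=\|d\varphi_t|E^s\|$, let $A_t$ be the map induced by $d\varphi_t$ on $\mathbb R^3/E^s$, and put $J_t=|\det A_t|$. On compact subsets of the basin,
$$\ell_t+J_t^{-1}+\ell_t\|A_t^{-1}\|\bigl(1+\|d\varphi_t\|^{1+\alpha}\bigr)\le Ce^{-ct}.\tag{2.2}$$

**(L2)** The basin contains a $C^{1+\alpha}$ rectangle $\Sigma=I\times I'$, transverse to $f$, whose fibres $\{x\}\times I'$ are tangent to $E^s$. It extends to a slightly larger such rectangle, and $[-1,1]\subset\operatorname{int}I$. Moreover:

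- Every orbit in $\Lambda\setminus\{0\}$ meets the interior of $\Sigma$.
- The fibre $x=0$ flows to $0$. Every other fibre $x$ first returns to $\Sigma$ at a time $r(x)$, inside the fibre $T(x)$. The returns lie in a compact subset of the interior of $\Sigma$.
- The functions $T:I\setminus\{0\}\to(-1,1)$ and $r$ are $C^1$, and $r(x)\to\infty$ as $x\to0$.
- We have $T'>0$, $T(0^\pm)=\mp1$ and $T(-1)<0<T(1)$. The function $1/T'$ is Hölder on each side of $0$.
- The map $T$ is locally eventually onto: some iterate of any open interval contains $(0,1)$.

The last two properties imply that the iterates of any open interval together cover $(-1,1)$.

Such an attractor has an ergodic physical measure $m$, for which almost every point of the basin is generic. It is the suspension of the natural extension of the absolutely continuous invariant measure of $T$ [5, 6].

We call $\Omega\supset\Lambda$ *admissible* if every complete orbit in $\bar\Omega$ either lies in the basin or is one of finitely many hyperbolic equilibria that are not sinks. This is automatic if $\bar\Omega$ lies in the basin. We also fix small open neighbourhoods $O\Subset O'\Subset\Omega$ of $\Lambda$, with smooth boundaries on which $f$ points inward.

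### 2.3. Main results

Write $\mathcal L_0=-\operatorname{div}(f\,\cdot)$. All pairings $\langle\cdot,\cdot\rangle$ are bilinear.

**Theorem 2.1.** *Let $f$ have a Lorenz attractor, and let $\Omega$ be admissible. There are $\gamma,N,C>0$ such that the following hold.*

*(a) There are a finite-dimensional $\mathcal L_0$-invariant space $\mathcal E$ of distributions supported on $\Lambda$ and a linear surjection $\Pi_0:C_c^\infty(O)\to\mathcal E$ such that, for smooth $u$,*
$$\langle\psi,u\circ\varphi_t\rangle=\langle e^{t\mathcal L_0}\Pi_0\psi,u\rangle+O(e^{-\gamma t}).$$
*The eigenvalues of $\mathcal L_0|\mathcal E$ are called resonances. The resonance $0$ is simple, and the others satisfy $-\gamma<\Re\lambda<0$.*

*(b) As $D\to0$, the eigenvalues of $\mathcal L$ in the whole half-plane $\Re\lambda\ge-\gamma$ converge to the resonances, with algebraic multiplicities. Their spectral projection $\Pi_D$ satisfies $\Pi_D\psi\to\Pi_0\psi$ as distributions. In particular, the spectral gap is bounded below independently of small $D$.*

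*(c) For small $D$, all $t\ge0$, $x\in\bar\Omega$ and $\psi\in C_c^\infty(O)$,*
$$\|e^{t\mathcal L}(1-\Pi_D)\delta_x\|_{TV}\le CD^{-N}e^{-\gamma t},$$
$$|\langle e^{t\mathcal L}(1-\Pi_D)\psi,u\rangle|\le Ce^{-\gamma t}\|\psi\|_{C^1}\|u\|_{C^2}.$$

*Parts (b) and (c) remain true if the drift in (2.1) also varies and tends to $f$ in $C^\infty$.*

Part (c) justifies the truncated eigenfunction expansion used in [16], with no assumption that the eigenfunctions are complete.

**Theorem 2.2.** *Under the same hypotheses there are a smooth function $\beta\ge0$, a smooth map $\vartheta:O\to\mathbb R/\mathbb Z$ that makes one turn per return to $\Sigma$, and a constant $\sigma_*>0$ with the following property. Put*
$$f_R=\frac{f}{1+R\beta}.$$
*This field has the same orbits as $f$. Fix $1<\upsilon<4$, and let $R$ be sufficiently large.*

*(a) There are a $C^\infty$ neighbourhood of $f_R$ and $D_0>0$ such that (2.1) is robustly oscillatory with ratio $\upsilon$ for every drift in that neighbourhood and every $0<D<D_0$. For the drift $f_R$,*
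$$\lim_{D\to0}\omega_1=\frac{2\pi}{R}\bigl(1+O(R^{-1})\bigr),\qquad \lim_{D\to0}\mu_1=-\frac{2\pi^2\sigma_*^2}{R^3}\bigl(1+O(R^{-1})\bigr).$$

*(b) For the drift $f_R$, the suitably normalized $Q$-function converges on $O$, as $D\to0$, to a distribution $Q_0$. It satisfies*
$$|\langle\psi,Q_0-e^{2\pi i\vartheta}\rangle|\le CR^{-1}\|\psi\|_{C^1}.$$

*(c) For the drift $f_R$, every ball $V\subset O$ and all sufficiently small $D$, the set $Q^*_{\lambda_1}(V)$ lies in no closed half-plane whose boundary passes through the origin.*

The quality factor thus has a finite zero-noise limit, asymptotic to $R^2/(\pi\sigma_*^2)$. The phase does not converge uniformly on any ball.

## 3. Spectral analysis of the weak-noise limit

Steps 1 and 2 show that covectors grow on average when they are pulled back by the flow. Steps 3 and 4 turn this into a Lasota–Yorke inequality that survives perturbation. Step 5 adds the noise.

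### 3.1. Step 1: covectors on the section

Put $r_n=\sum_{k<n}r\circ T^k$ and $j_n=1/(T^n)'$. Near $\Sigma$, stable leaves have coordinates $(x,\tau)$, where $\tau$ is flow time. In these coordinates, the derivative of the flow over $n$ returns is
$$\begin{pmatrix}(T^n)'&0\\-r_n'&1\end{pmatrix}.$$
By (2.2) and the boundedness of $df$,
$$(T^n)'\ge ce^{cr_n},\qquad (T^n)'+|r_n'|\le Ce^{Cr_n}.\tag{3.1}$$
A covector $\eta=(\xi,b)$ at $y$ pulls back to $x\in T^{-n}y$ as
$$\eta_n=\bigl((T^n)'(x)(\xi-bY_n),\,b\bigr),\qquad Y_n=\sum_{k=1}^nr'(x_k)j_k(x_k),$$
where $x_k=T^{n-k}x$. In particular, $|\eta_n|\ge ce^{-Cr_n}|\eta|$.

**Lemma 3.1.** *For arbitrarily small $s>0$ there are $\delta>0$, $\theta<1$ and $C$ such that*
$$\sum_{T^nx=y}j_n(x)\,e^{\delta r_n(x)}|\eta_n|^{-2s}\le C\theta^n\qquad(n\ge0,\ y\in I,\ |\eta|=1).$$

*Proof. Invariant density.* The transfer operator $v\mapsto\sum_{Tx=y}v(x)/T'(x)$ preserves the continuous functions that vanish outside $(-1,1)$, because $1/T'\to0$ at $0$. Since $1/T'$ is piecewise Hölder, this operator is power bounded and quasi-compact on a space of generalized bounded variation whose norm dominates the $L^\infty$ norm [13]. The Cesàro means of the iterates of a Lipschitz bump therefore converge uniformly to a continuous invariant density $h$. By the covering property, $h>0$ exactly on $(-1,1)$.

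Choose a compact interval $K\subset(-1,1)$ with $0$ in its interior and $T(I\setminus K)\subset K$. On $K$ we have $h\ge c$. Off $K$, the functions $r$, $r'$ and $T'$ are bounded. Replacing $x$ by $Tx$ when $x\notin K$, we can therefore bound sums with weights $j_n$ by sums with weights $hj_n$ and $hj_{n-1}$. In particular,
$$\sum_{T^nx=y}j_n(x)\le C_0.\tag{3.2}$$

*Limit laws.* Let $\nu_{y,n}=\sum_{T^nx=y}h(x)j_n(x)\delta_{Y_n}$. For $y\in(-1,1)$, the measure $\nu_{y,n}/h(y)$ is the law of $Y_n$ for the backward Markov chain with transition probabilities $h(x)/(h(y)T'(x))$.

By (3.1), $|r'|^\varrho/T'$ is bounded for some $\varrho\in(0,1)$. Hence (3.2) gives
$$\sum_{T^kx=y}h(x)j_k(x)\,|r'(x)j_k(x)|^\varrho\le Ce^{-ck}.$$
Thus $Y_n$ converges almost surely to a limit $Y$. The measures $\nu_{y,n}$ converge weakly, uniformly in $y$, to a tight family $\nu_y$. Each $\nu_{y,n}$ is weakly continuous in $y$, by the same induction that gives continuity of the iterates above. So $\nu_y$ is weakly continuous too.

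*Absence of atoms.* The function $M(y,p)=\nu_y(\{p\})/h(y)$ is upper semicontinuous on $(-1,1)\times\mathbb R$. It is the average, with positive weights, of $M(x,T'(x)p-r'(x))$ over the preimages $x\in(-1,1)$ of $y$.

Suppose that $M\not\equiv0$. A point outside $K$ has all its preimages in $K$. By tightness, $M$ therefore attains a positive maximum at some $(y,p)$. Along every backward orbit in $(-1,1)$, it takes the same value at $(x_n,p_n)$, where $p_n=(p-Y_n)/j_n(x_n)$. One of any two consecutive points $x_n$ lies in $K$, and there $p_n$ is bounded, again by tightness. Hence $Y=p$ almost surely, and the maximum is $1$.

The iterated preimages of $y$ are dense. By continuity, $\nu_x=h(x)\delta_{a(x)}$ for all $x\in(-1,1)$, where $a$ is continuous and
$$a(Tx)T'(x)=a(x)+r'(x).$$
This identity shows that $a$ is bounded near $\pm1$, so $a$ is bounded. It then gives $|r'|\le C(1+T')$. The right side is integrable, which contradicts $r\to\infty$. So no $\nu_y$ has an atom.

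*Contraction.* Choose $c_1>0$ with $(T^n)'\ge ce^{2c_1n}$. Let $b_n$ be the supremum, over $y$ and unit $\eta$, of the sum of $j_n(x)$ over the branches with $|\eta_n|\le e^{c_1n}$. On these branches $|\xi-bY_n|\le Ce^{-c_1n}$.

We claim that $b_n\to0$. Otherwise we pass to the weights $hj_n$ as above and take a convergent subsequence of $(y,\eta)$. This gives $\nu_y\{Y:\xi-bY=0\}>0$ for some unit vector $(\xi,b)$, which is impossible.

There are at most $2^n$ branches, and $j_ne^{cr_n}\le C$. For small $s$, Hölder's inequality and (3.2) therefore give $\sum j_n|\eta_n|^{-4s}\le Ce^{Csn}$. By Cauchy–Schwarz,
$$\sum j_n|\eta_n|^{-2s}\le C_0e^{-2c_1sn}+Cb_n^{1/2}e^{Csn}.$$
Take $s=L/n$, first with $L$ large and then with $n$ large. The right side is then below $1/2$. For this $n$, inserting $e^{\delta r_n}$ changes the sum by $O(\delta)$, by (3.1). The suprema of these sums are submultiplicative in $n$, and the lemma follows. ∎

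### 3.2. Step 2: covectors along the flow

Cover $\bar O$ by finitely many foliation charts in $O'$. Each is obtained by flowing a smooth transverse disc along a unit vector field spanning $E^s$. Let $\pi_i$ be the projection of the $i$th chart onto its disc. Let $\mathcal K$ be a compact forward invariant subset of the basin containing $O'$ and $\Sigma$. Define
$$\kappa_t=\sup_{\mathcal K}J_t^{-1}\|d\varphi_t^{-1}\|^{2s},$$
$$Z_t=\sup_{i,\,y,\,|\eta|=1}\int_{\{p\in O':\,\pi_i\varphi_tp=y\}}J_t^{-1}\,|d(\pi_i\varphi_t)^T\eta|^{-2s}\,|dp|,$$
where $|dp|$ is arclength.

Fix $s<\alpha^2/24$ as in Lemma 3.1, so small that $\kappa_t\le Ce^{-\gamma_1t}$ for some $\gamma_1>0$.

**Lemma 3.2.** *Suppose that $0<\gamma_2<\gamma_1$ and that $\sum_n\sum_{T^nx=y}j_ne^{\gamma_2r_n}|\eta_n|^{-2s}$ is bounded over $y$ and unit $\eta$. Then $Z_t\le Ce^{-\gamma_2t}$.*

*Proof.* Call an orbit segment *free* if its interior misses $\Sigma$. We first prove the following claim.

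> For every $t$ and every stable arc, the points of $\mathcal K$ that reach the arc along a free segment of duration $t$ are covered by a bounded number of stable arcs.

For bounded $t$ this follows by compactness. Next take a small foliation box around $0$, nested inside a larger one. By (L2) and compactness, a free segment stays in the small box except for a bounded time at each end. Two points of one plaque whose backward orbits stay in the small box remain in a common plaque. This proves the claim.

The free segments therefore contribute at most $C\kappa_t$ to $Z_t$.

Any other segment first meets $\Sigma$ at a time $t_1$, in a fibre $x$. It last meets $\Sigma$ at a time $t-t_2$, in a fibre $y'=T^nx$. Thus $t=t_1+r_n(x)+t_2$.

If $t_2\in[l,l+1)$, the claim places $\varphi_{t-l}p$ in boundedly many arcs. The set $\varphi_{[0,1]}\Sigma$ is covered by finitely many foliation boxes with coordinates $(x,\tau)$. Hence $(y',t_2)$ takes boundedly many values for each integer $l$.

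Each value determines the pullback of $\eta$ to the fibre $y'$, since that covector is constant along the fibre in the coordinates $(x,\tau)$. Let $\eta'$ be its normalization. Once $n$ and $x$ are also given, $t_1$ is determined. By the claim, $p$ then ranges over a set of bounded length, on which the integrand is at most
$$C\kappa_{t_1}\kappa_{t_2}\,j_n(x)|\eta'_n|^{-2s}.$$
Multiplying by $e^{\gamma_2t}$ and summing gives
$$e^{\gamma_2t}Z_t\le C+C\sum_le^{-(\gamma_1-\gamma_2)l}.\qquad∎$$

By Lemma 3.1, some $\gamma_2>0$ satisfies the hypothesis.

### 3.3. Step 3: a Sobolev estimate

Let $\|\cdot\|_\sigma$ denote the $H^\sigma$ norm. For $k\in\{2,3\}$, write $w=(y,z)\in\mathbb R^k\times\mathbb R^{3-k}$ and $\pi w=y$.

**Lemma 3.3.** *Let $\Phi$ be a $C^{1+\alpha}$ diffeomorphism between open subsets of $\mathbb R^3$, and let $a\in C^\alpha$ have compact support in its domain. Put*
$$M=\sup_{y,\,|\eta|=1}\int\Bigl[\,|a|^2\,|\det d\Phi|^{-1}\,|d\Phi^T(\eta,0)|^{-2s}\Bigr]\bigl(\Phi^{-1}(y,z)\bigr)\,dz,$$
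*with no integral if $k=3$. For every $\epsilon>0$ and $v\in L^2(\mathbb R^k)$,*
$$\|a\cdot v\circ\pi\circ\Phi\|_{-s}^2\le(M+\epsilon)\|v\|_{-s}^2+C_\epsilon\|v\|_{-2}^2 .$$
*The constant is uniform when $a$, $\Phi$ and $\Phi^{-1}$ are bounded in these Hölder norms on fixed neighbourhoods of the supports.*

*Proof.* We have
$$\|u\|_{-s}^2\le\int|\xi|^{-2s}|\hat u|^2=c_s\iint u(x)\bar u(x')|x-x'|^{2s-3}.$$
Put $\Psi=\Phi^{-1}$ and $b=(a\circ\Psi)|\det d\Psi|$. After a change of variables, the right side is the integral of $v(y)\bar v(y')$ against
$$\mathcal R(w,w')=c_s\,b(w)\bar b(w')\,|\Psi w-\Psi w'|^{2s-3}.$$
With an even cutoff $\chi$ near the origin, freeze the coefficients:
$$\mathcal R_0(w,w')=c_s|b(w)|^2\,|d\Psi(w)(w-w')|^{2s-3}\chi(w-w').$$

The difference $\mathcal R-\mathcal R_0$ is compactly supported and is $O(|w-w'|^{2s-3+\alpha})$. Cut it smoothly into pieces with $|w-w'|\asymp2^{-l}$, and integrate in $z$ and $z'$. By Schur's test, the $l$th form has norm at most $C2^{-l\alpha}$ on $L^2$. Its kernel has $C^\alpha$ norm at most $C2^{4l}$, so the form has norm at most $C2^{4l}$ on $H^{-\alpha/4}$.

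Interpolation with parameter $\alpha/6$ gives summable norms on $H^{-\alpha^2/24}$. Since $s<\alpha^2/24$, the difference contributes at most $\epsilon\|v\|_{-s}^2+C_\epsilon\|v\|_{-2}^2$.

The Fourier transform of $c_s|Ah|^{2s-3}$ is $|\det A|^{-1}|A^{-T}\xi|^{-2s}$. Hence $\mathcal R_0$ defines a pseudodifferential operator on $\mathbb R^k$ of order $-2s$. Its symbol is $C^\alpha$ in $y$ and smooth in $\eta$, and its principal part is at most $M|\eta|^{-2s}$.

Mollify the symbol in $y$. The error is small in $C^{\alpha/2}S^{-2s}_{1,0}$. Symbols in this class act boundedly from $H^{-s}$ to $H^s$, because $s<\alpha/2$ [21, Chapter 2]. Gårding's inequality for the mollified symbol completes the proof. ∎

### 3.4. Step 4: a norm adapted to all nearby flows

We identify a line field on $\bar O'$ with its field $W$ of orthogonal projections. For $u\in C_c^1(O')$ put
$$\|u\|_W=\|u\|_{-s}+\|W\nabla u\|_{-s}.$$
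Given a $C^{1+\alpha}$ neighbourhood $\mathcal W$ of $E^s$, define two norms on densities in $O$:
$$\|\psi\|=\sup_{W\in\mathcal W}\ \sup_{\|u\|_W\le1}|\langle\psi,u\rangle|,\qquad |\psi|=\sup_{\|u\|_{C^{1+\alpha}}\le1}|\langle\psi,u\rangle| .$$
Let $\mathcal B$ be the closure of $C_c^\infty(O)$ in the first norm, as a space of distributions.

We have $|\psi|\le C\|\psi\|\le C\|\psi\|_s$. The unit ball of $\mathcal B$ is bounded in the dual of $C^1$, so it is precompact for $|\cdot|$. Smooth functions act on $\mathcal B$ as bounded multipliers.

For use in Section 4 we include a twist. Fix a smooth real function $\beta$, and set
$$B_t=\int_0^t\beta\circ\varphi_\tau\,d\tau,\qquad U_t^\zeta\psi=(\varphi_t)_*(e^{-\zeta B_t}\psi).$$

**Lemma 3.4.** *Let $0<\gamma'<\gamma_2/2$. For every large $t_0$ there are a neighbourhood $\mathcal W$ and a $C^3(\bar O')$ neighbourhood $\mathcal V$ of $\varphi_{t_0}$ such that*
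$$\|F_*(w\psi)\|\le e^{-\gamma't_0}\|\psi\|+C|\psi|$$
*for all $F\in\mathcal V$ and all $w=e^{-i\xi B_{t_0}}$ with $\xi\in[-\pi,\pi]$.*

*Proof. Invariance of $\mathcal W$.* Write a line field near $E^s$ as the graph of a section $\omega$ of $\operatorname{Hom}(E^s,(E^s)^\perp)$. In $C^{1+\alpha}$, pullback by $F$ has the form
$$\omega\mapsto\omega_F+\mathcal A_F\omega+O(\|\omega\|^2).$$
Here $\omega_F\to0$ as $F\to\varphi_{t_0}$, because $E^s$ is $C^q$ and $q>1+\alpha$. The linear part is composition with $F$, followed by multiplication by a matrix of size about $\ell_{t_0}\|A_{t_0}^{-1}\|$. For large $t_0$, the chain rule, interpolation and (2.2) give
$$\|\mathcal A_F\omega\|_{C^0}\le\tfrac14\|\omega\|_{C^0},\qquad \|\mathcal A_F\omega\|_{C^{1+\alpha}}\le\tfrac14\|\omega\|_{C^{1+\alpha}}+C_*\|\omega\|_{C^0}.$$
So $\mathcal A_F$ has norm at most $1/2$ for the equivalent norm $\|\omega\|_{C^{1+\alpha}}+4C_*\|\omega\|_{C^0}$.

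Let $\mathcal W$ be a small ball in this norm, and then take $\mathcal V$ small. For $W\in\mathcal W$ and $F\in\mathcal V$, we have $W'=F^*W\in\mathcal W$. We also arrange that $F(\bar O')$ lies in a fixed compact subset of $O$.

*Decomposition of a test function.* Let $\|u\|_W\le1$. Build charts $\Psi_i(y,z)$ as in Step 2, using $W$ in place of $E^s$. They are bounded in $C^{1+\alpha}$ and depend continuously on $W$ in $C^1$. Take a partition of unity $\chi_i$ on $O$, and cutoffs $\tilde\chi_i$ equal to one on $\operatorname{supp}\chi_i$.

The functions $u_i=(\chi_iu)\circ\Psi_i$ satisfy $\|u_i\|_{-s}+\|\partial_zu_i\|_{-s}\le C$. Expand them as $u_i=\sum_nv_{i,n}(y)e^{inz}$. Then $\sum_n\langle n\rangle^{2-2s}\|v_{i,n}\|_{-s}^2\le C$. Since $s<1/2$,
$$\sum_n\|v_{i,n}\|_{-s}\le C.\tag{3.3}$$

Let $u_i^\sharp$ retain only the frequencies $|n|\le L_1$ and $|\eta|\le L_2$, where $\eta$ is dual to $y$ and $L_2\ge L_1$. Put
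$$u^\sharp=\sum_i\tilde\chi_i\,u_i^\sharp\circ\Psi_i^{-1},\qquad u^\flat=\sum_i\chi_iu-u^\sharp .$$
Then $u=u^\sharp+u^\flat$ on $O$, and
$$\|u^\sharp\|_{C^{1+\alpha}}\le C(L_1,L_2),\qquad \|u^\flat\|_W\le C,\qquad \|u^\flat\|_{-\alpha/2}\le CL_1^{s-\alpha/2}.$$
The unlabelled constants here, and in (3.3), do not depend on $t_0$.

*The estimate.* Take $\chi\in C_c^\infty(O')$ equal to one on $O$. We have
$$W'\nabla(\chi w\,u^\flat\circ F)=\bigl(W'\nabla(\chi w)\bigr)u^\flat\circ F+\chi w\,W'dF^T(W\nabla u^\flat)\circ F.\tag{3.4}$$
Because $\int_0^\infty\ell_t\,dt$ is bounded, $W'\nabla(\chi w)$ is bounded independently of $t_0$, provided $\mathcal W$ is small.

Consider $a_0\,u^\flat\circ F$, where $a_0$ is $\chi w$ or a component of $W'\nabla(\chi w)$. The modes $|n|>L_1$ contribute at most $C(t_0)/L_1$ to its $H^{-s}$ norm. To each remaining mode, apply Lemma 3.3 with $k=2$ and $\Phi=\Psi_i^{-1}\circ F$.

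At $(W,F)=(E^s,\varphi_{t_0})$ we have $dz=\ell_{t_0}|dp|$ and $|\det d\Phi|\asymp\ell_{t_0}J_{t_0}$. So $M\le CZ_{t_0}$. By continuity, this holds up to an arbitrarily small error on $\mathcal W\times\mathcal V$, after shrinking these sets. The weak terms in Lemma 3.3 tend to zero as $L_2\to\infty$. By (3.3), the total is at most $CZ_{t_0}^{1/2}$, plus an arbitrarily small error.

For the last term of (3.4), apply Lemma 3.3 with $k=3$ and $\Phi=F$. The multiplier has size about $\ell_{t_0}$, so $M\le C\kappa_{t_0}$. The weak term is controlled by $\|W\nabla u^\flat\|_{-2}\le C\|u^\flat\|_{-\alpha/2}$, which tends to zero as $L_1\to\infty$.

Now choose $t_0$, the neighbourhoods, $L_1$ and $L_2$, in this order. Since $Z_t+\kappa_t\le Ce^{-\gamma_2t}$, we obtain
$$\|\chi w\,u^\flat\circ F\|_{W'}\le e^{-\gamma't_0}.$$
The lemma follows from
$$\langle F_*(w\psi),u\rangle=\langle\psi,\chi w\,u^\flat\circ F\rangle+\langle\psi,\chi w\,u^\sharp\circ F\rangle.\qquad∎$$

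By Hennion's theorem [12], $\mathsf U=U_{t_0}^{i\xi}$ has essential spectral radius at most $e^{-\gamma't_0}$. Choose $0<\gamma<\gamma'$ so that the circle $\mathcal C=\{|z|=e^{-\gamma t_0}\}$ misses its spectrum. Let $\Pi$ be the finite-rank spectral projection for the exterior of $\mathcal C$, and let $\mathcal E$ be its range.

On smooth densities, $U_t^{i\xi}$ commutes with the resolvent of $\mathsf U$. This is clear for large $|z|$, and it extends by meromorphic continuation. Since $\mathcal E=\Pi C_c^\infty(O)$, the semigroup acts on $\mathcal E$ as a matrix exponential. Writing $t=nt_0+t'$, we get
$$\langle U_t^{i\xi}\psi,u\rangle=\langle U_t^{i\xi}\Pi\psi,u\rangle+O(e^{-\gamma t})\|\psi\|\|u\|_{C^2}.\tag{3.5}$$
We call the eigenvalues of the generator on $\mathcal E$ the *twisted resonances*. The elements of $\mathcal E$ lie in the range of every power of $\mathsf U$, so they are supported on $\Lambda$.

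**Lemma 3.5.** *No twisted resonance has positive real part. The number $ib$ is a twisted resonance if and only if there is a measurable function $e$, with $|e|=1$, such that for every $t$*
$$e\circ\varphi_t=e^{-i(bt+\xi B_t)}e\qquad m\text{-almost everywhere.}\tag{3.6}$$
*It is then simple. For $\xi=0$, this happens only for $b=0$.*

*Proof.* The left side of (3.5) is bounded for smooth $\psi$. This excludes positive real parts, as well as Jordan blocks on the imaginary axis.

An eigenvector for $ib$ is the Cesàro limit of $e^{-ibt}U_t^{i\xi}\psi$ for some smooth $\psi$. Almost every point is generic for $m$, so this limit has the form $e\,m$ with $e$ bounded. It satisfies (3.6). Ergodicity shows that $|e|$ is constant and that the eigenspace is a line. Taking $b=\xi=0$ shows that $m\in\mathcal B$.

Conversely, suppose that (3.6) holds. Approximate $e$ and $\bar e$ in $L^2(m)$ by smooth functions $v$ and $u$. Then $e^{-ibt}\langle U_t^{i\xi}(vm),u\rangle$ stays within $1/2$ of $1$ for all $t$. By (3.5), $ib$ is a twisted resonance.

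For $\xi=0$, the admissible values of $b$ form a subgroup of $\mathbb R$. This subgroup is finite, so it is trivial. ∎

Taking $\xi=0$ proves Theorem 2.1(a).

### 3.5. Step 5: adding the noise

Here $\xi=0$. We write $O(D^\infty)$ for a quantity that is $O(D^k)$ for every $k$. All estimates are uniform for drifts near $f$ and bounded in $C^\infty$.

*The stochastic flow.* Extend the coefficients beyond a neighbourhood of $\bar\Omega$, with bounded derivatives and uniform ellipticity. Let $F_t$ be the resulting stochastic flow. On compact sets and bounded time intervals, it differs from the flow of its drift by $O(\sqrt D)$ in every $L^p(\mathbb P;C^k)$. The derivatives of its inverse have bounded moments [17]. Hence the event
$$\mathcal G=\{F_{t_0}\in\mathcal V,\ \ F_t(\bar O)\subset O'\text{ for }t\le t_0\}$$
has probability $1-O(D^\infty)$.

Put $G=\mathbb E[1_{\mathcal G}(F_{t_0})_*]$. This operator satisfies the inequality of Lemma 3.4, and it is uniformly bounded for $|\cdot|$. Moreover,
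$$\sup_{\|\psi\|\le1}|(G-\mathsf U)\psi|\to0,$$
because $\|u\circ F-u\circ\varphi_{t_0}\|_{C^1}\le C\|u\|_{C^{1+\alpha}}\|F-\varphi_{t_0}\|_{C^1}^\alpha$.

These properties, together with the compactness in Step 4, are the hypotheses of the Keller–Liverani theorem [14]. It gives two conclusions for small $D$. First, $(z-G)^{-1}$ is uniformly bounded on $\mathcal B$ for $z\in\mathcal C$. Second, the exterior spectral projection of $G$ has the same rank as $\Pi$, and it converges to $\Pi$ as an operator from $\|\cdot\|$ to $|\cdot|$.

*Passage to measures.* Take $\chi\in C_c^\infty(O)$ equal to one on $F(\bar O')$ for all $F\in\mathcal V$. Write $G=S+H$, where
$$S=\chi\,\mathbb E[(F_{t_0})_*],\qquad H=-\chi\,\mathbb E[1_{\mathcal G^c}(F_{t_0})_*].$$
Let $X_+$ be the space of $C^2$ functions supported in $\operatorname{supp}\chi$. Let $X_-$ be the space of elements of $(C^2)^*$ supported in $\bar O$. Both $\mathcal B$ and the space $\mathcal M(O)$ of measures lie between $X_+$ and $X_-$.

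By Cauchy–Schwarz, $H=O(D^\infty)$ on $X_+$, on $\mathcal M(O)$ and on $X_-$. Interior parabolic estimates, on cylinders of size $D$ in space and time, bound the derivatives of the transition density by powers of $1/D$. So $S:X_-\to X_+$ has polynomially bounded norm.

For a measure $\psi_0$, the equation $(z-G)\psi=\psi_0$ is solved by
$$\psi=(z-H)^{-1}\psi_0+(z-G)_{\mathcal B}^{-1}S(z-H)^{-1}\psi_0 .$$
Every solution in $X_-$ also satisfies $\psi=(z-H)^{-1}(\psi_0+S\psi)$. This identity shows that generalized eigenvectors with $|z|\ge e^{-\gamma t_0}$ lie in $X_+$. It also shows that the resolvent on $\mathcal M(O)$ is polynomially bounded on $\mathcal C$. The exterior spectrum and generalized eigenspaces of $G$ are therefore the same on $\mathcal M(O)$ as on $\mathcal B$.

*The rest of the domain.* Let $\mathsf K=e^{t_0\mathcal L}$ act on $\mathcal M(O)\oplus\mathcal M(\bar\Omega\setminus O)$. On $\mathcal G$, a path starting in $O$ is never reflected. Thus
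$$\mathsf K=\begin{pmatrix}G&*\\0&\mathsf A\end{pmatrix}+O(D^\infty),\tag{3.7}$$
where the right column is that of $\mathsf K$. We claim that
$$\|\mathsf A^n\|\le CD^{-2}e^{-\gamma_\Omega nt_0}.\tag{3.8}$$
The rate $\gamma_\Omega>0$ depends only on the coefficients near the equilibria outside the basin.

Near such an equilibrium, straighten its stable manifold, and let $\varrho$ be an adapted squared norm of the unstable coordinates. On a small ball,
$$f\cdot\nabla\varrho\ge c\varrho,\qquad \operatorname{tr}(gg^T\nabla^2\varrho)\ge c,\qquad|\nabla\varrho|^2\le C\varrho .$$
For a large constant $L$, direct differentiation gives
$$\mathcal L^\dagger(\varrho+LD)^{-1}\le-2\gamma_\Omega(\varrho+LD)^{-1}.$$
The probability of staying in the ball for time $t$ is therefore at most $CD^{-1}e^{-2\gamma_\Omega t}$.

On any fixed time window, the reflected process follows the deterministic orbit to any fixed accuracy, with probability $1-O(D^\infty)$ [2]. By admissibility, a long deterministic segment that avoids a smaller trapping neighbourhood of $\Lambda$ stays near one of the equilibria, except at its ends. Apply this on consecutive overlapping windows. A path that is outside $O$ at the times $t_0,\dots,nt_0$ then stays in one of the balls, except for a bounded time at each end, outside an event of probability $nO(D^\infty)$. Hence
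$$\|\mathsf A^n\|\le CD^{-1}e^{-2\gamma_\Omega nt_0}+nO(D^\infty).$$
At $n=\lceil2\log(1/D)/(\gamma_\Omega t_0)\rceil$, this is at most $e^{-\gamma_\Omega nt_0}$. Submultiplicativity gives (3.8).

*Proof of Theorem 2.1(b) and (c).* Take $\gamma<\gamma_\Omega$. The triangular operator in (3.7) has a polynomially bounded resolvent on $\mathcal C$. Hence so does $\mathsf K$, and the two resolvents differ by $O(D^\infty)$. It follows that $\Pi_D$ has rank $\dim\mathcal E$ and that $\Pi_D\psi\to\Pi\psi$.

Choose smooth $\psi_k$ such that the $\Pi\psi_k$ form a basis of $\mathcal E$. Choose dual test functions $u_l\in C_c^\infty(\Omega)$. The matrices $\langle\Pi_D\psi_k,u_l\rangle$ and $\langle\Pi_D\psi_k,\mathcal L^\dagger u_l\rangle$ converge. Thus the matrix of $\mathcal L$ on the range of $\Pi_D$ converges to the matrix of $\mathcal L_0|\mathcal E$. This proves (b), including convergence of the projections for individual clusters of eigenvalues.

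For (c), use
$$\mathsf K^n(1-\Pi_D)=\frac1{2\pi i}\oint_{\mathcal C}z^n(z-\mathsf K)^{-1}dz .$$
The first bound is immediate. For the second, replace $(z-\mathsf K)^{-1}\psi$ by $(z-G)^{-1}\psi$, with error $O(D^\infty)$, and use the uniform bound on $\mathcal B$. Intermediate times $t'\le t_0$ are handled by writing $e^{t'\mathcal L^\dagger}u=\mathbb E[1_{\mathcal G}\,u\circ F_{t'}]+O(D^\infty)$ on $O$. The first term is bounded in $C^2$. ∎

The proof allows any rate
$$0<\gamma<\min(\gamma_2/2,\gamma_\Omega)\tag{3.9}$$
such that no resonance has real part $-\gamma$.

## 4. Robustly oscillatory Lorenz systems

### 4.1. The change of speed

Take a thin smooth flow box just downstream of $\Sigma$ and slightly wider than $\Sigma$. Let $\beta\ge0$ be a bump function of flow time in this box, with integral one, cut off near the sides. Returns land well inside $\Sigma$, so we can arrange that forward orbits of $\Sigma$ avoid the lateral cutoff.

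Then $\int\beta\,dt=1$ over each return. If $O$ is small, the primitive of the bump defines a smooth map $\vartheta:O\to\mathbb R/\mathbb Z$ with $f\cdot\nabla\vartheta=\beta$.

For $f_R$, each passage through the box takes exactly $R$ more units of time. Along orbit segments with both endpoints outside the box, the derivative of the flow is unchanged. Hence (L1) and (L2) hold for $f_R$ with the same $q$, $\Sigma$ and $T$, and with return time $r+R$. The domain is still admissible, with the same $\gamma_\Omega$.

With the same $s$, we may take $\gamma_1=c/R$ for $f_R$. The covectors $\eta_n$ are unchanged. By Lemma 3.1, the hypothesis of Lemma 3.2 holds when $\gamma_2\le\delta$ and $\theta e^{\gamma_2R}<1$. By (3.9), Theorem 2.1 therefore holds for $f_R$ with any $\gamma<c/R$ off the resonance lines, where $c>0$ does not depend on $R$.

### 4.2. Eigenvalue asymptotics

We locate the resonances of $f_R$ using the twisted flow of the original field $f$.

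**Lemma 4.1.** *For every small $\delta_0>0$ there is $c_0\in(0,\delta_0/2)$ such that, uniformly in $\zeta$,*
$$\langle U_t^\zeta\psi,u\rangle=e^{\hat\lambda(\zeta)t}\langle\Pi^\zeta\psi,u\rangle+O(e^{-c_0t})\qquad\text{if }|\zeta|\le\delta_0,$$
$$\langle U_t^\zeta\psi,u\rangle=O(e^{-c_0t})\qquad\text{if }|\Re\zeta|\le c_0,\ \ \delta_0/2\le|\Im\zeta|\le\pi .$$
*Here $\Pi^\zeta$ is analytic and has rank one, with $\Pi^0\psi=(\int\psi)m$. The function*
$$\hat\lambda(\zeta)=-\bar\beta\zeta+\tfrac12\sigma^2\zeta^2+O(\zeta^3)$$
*is analytic with real coefficients, and $\bar\beta,\sigma^2>0$.*

*Proof.* The operators $U_{t_0}^\zeta$ depend analytically on $\zeta$ in the operator norm of $\mathcal B$. The first expansion follows from Lemma 3.5 and analytic perturbation theory. It gives $\bar\beta=\int\beta\,dm>0$ and $\operatorname{Var}_mB_t=\sigma^2t+O(1)$.

The pairs $(b,\xi)$ for which (3.6) is solvable form a group. This group contains $(0,2\pi)$, as $e=e^{-2\pi i\vartheta}$ shows. Suppose that it contains $(b,\xi)$. Along a sequence $n\to\infty$ we have $n\xi\to0$ modulo $2\pi$. Then $inb$ is a twisted resonance for a twist near zero, so it equals a value of $\hat\lambda$. These values are bounded, so $b=0$.

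Now $e$ gives an eigenfunction of the return map with eigenvalue $e^{-i\xi}$. The return map is mixing. Indeed, each cyclic component in the spectral decomposition of $T$ [13] contains an interval. So one component contains $(0,1)$, which overlaps its own image. Hence $\xi\in2\pi\mathbb Z$.

By Lemma 3.5, $U_{t_0}^{i\xi}$ has spectral radius less than one for $0<|\xi|\le\pi$. Compactness gives the second estimate.

If $\sigma^2=0$, the cocycle $B_t-\bar\beta t$ is bounded in $L^2(m)$, so it is a coboundary. Exponentiating solves (3.6) with $(b,\xi)=(-\bar\beta,1)$, which we have excluded. ∎

*Proof of Theorem 2.2(a).* Let $\varphi^R$ be the flow of $f_R$, and put $e_k=e^{2\pi ik\vartheta}$. Change variables from the new time $t+RB_t$ to the old time $t$. If $\lambda R=\zeta+2\pi ik$ and $\Re\lambda>0$, this gives
$$\int_0^\infty e^{-\lambda t}\langle\psi,u\circ\varphi^R_t\rangle\,dt=\int_0^\infty e^{-\lambda t}\bigl\langle U_t^\zeta(e_k\psi),\,e_{-k}(1+R\beta)u\bigr\rangle\,dt.\tag{4.1}$$
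By Lemma 4.1, the poles in $\Re\lambda>-c_0/R$ are exactly the solutions in that half-plane of
$$\lambda=\hat\lambda(\lambda R-2\pi ik),\qquad|\lambda R-2\pi ik|<\delta_0 .$$

The inverse function of $\hat\lambda$ is
$$\zeta(\lambda)=-\lambda/\bar\beta+\tfrac12\sigma_*^2\lambda^2+O(\lambda^3),\qquad\sigma_*^2=\sigma^2/\bar\beta^3 .$$
The equation becomes $R\lambda-\zeta(\lambda)=2\pi ik$, with $|\lambda|\le C\delta_0$. For large $R$, its left side is injective and has nonzero derivative. So each $k$ gives at most one pole $\lambda_k=\mu_k+i\omega_k$, and the poles with $|k|\le2$ exist. Each pole is simple with a rank-one residue, so it is a simple resonance.

Since $\zeta(\lambda)$ has real coefficients, taking imaginary and real parts gives
$$\omega_k=\frac{2\pi k}R\bigl(1+O(R^{-1})\bigr),\qquad \mu_k=-\frac{\sigma_*^2\omega_k^2}{2R}\bigl(1+O(R^{-1})+O(\omega_k^2)\bigr).$$
If $\delta_0$ is small and $R$ is large, then $|\mu_k|\ge5|\mu_1|$ for $|k|\ge3$. Also $\mu_2/\mu_1\to4$ as $R\to\infty$.

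These real parts satisfy $|\mu_1|,|\mu_2|=O(R^{-3})$, while Theorem 2.1 applies in a half-plane of width comparable to $1/R$. Its part (b), with varying drift, proves the assertion. ∎

### 4.3. The $Q$-function

*Proof of Theorem 2.2(b).* The rank-one projection at $\lambda_1$ converges as $D\to0$. Pairing its output with a fixed test function shows that a multiple of $Q^*_{\lambda_1}$ converges on $O$. By the residue of (4.1), we may normalize the limit as
$$\langle\psi,Q_0\rangle=\langle\Pi^{\zeta(\lambda_1)}(e_1\psi),1\rangle .$$
Since $\zeta(\lambda_1)=O(1/R)$ and $\Pi^0\psi=(\int\psi)m$, the estimate follows. ∎

*Proof of Theorem 2.2(c).* The distribution $Q_0$ lies in $H^{-s}_{\rm loc}$ and satisfies $Q_0\circ\varphi_t^R=e^{\lambda_1t}Q_0$. This relation extends it to the basin.

It is constant along stable leaves. To see this, let $v$ be a local unit vector field spanning the stable bundle of $f_R$, and let $\psi=\operatorname{div}(\psi_1v)$ with $\psi_1$ a test function. Then $\psi\in\mathcal B$, and integration by parts gives $\langle\psi,u\circ\varphi_t^R\rangle=O(e^{-ct/R})$. Since $|\mu_1|=O(R^{-3})$, the coefficient of $e^{\lambda_1t}$ in (3.5) vanishes. So $\langle\psi,Q_0\rangle=0$.

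Near $\Sigma$ we can therefore write $Q_0=e^{\lambda_1\tau}\mathsf q(x)$, where
$$\mathsf q=e^{-\lambda_1(r+R)}\,\mathsf q\circ T\qquad\text{off }x=0.\tag{4.2}$$
By (b), $\mathsf q$ does not vanish identically on $(-1,1)$ when $R$ is large.

Suppose that the assertion fails along a sequence $D\to0$. Then $\Re(cQ_0)\ge0$ on $V$ for some $c\ne0$. Almost every point of $V$ flows to $\Sigma$. Hence, on some interval, $\Re(c'e^{\lambda_1\tau}\mathsf q)\ge0$ for some $c'\neq0$ and all small $\tau$. Since $\omega_1\ne0$, the distribution $\mathsf q$ is a complex measure on that interval, with values in a closed sector of opening less than $\pi$.

Call a point *tame* if this holds near it for some such sector. By (4.2), a point $x\ne0$ in the interior of $I$ is tame exactly when $Tx$ is. By the covering property, every point of $(-1,1)$ is tame. In particular, $0$ and $T(-1)$ are tame, and hence so is $-1$.

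As $x\downarrow0$, we have $Tx\downarrow-1$, while the argument of $e^{-\lambda_1r(x)}$ passes through every value infinitely often. On some interval, the two sectors given by (4.2) therefore meet only at the origin. Thus $\mathsf q$ vanishes on that interval. By the covering property it vanishes on $(-1,1)$, a contradiction. ∎

## 5. Example: the Lorenz system with additive noise

Take $g$ to be the identity matrix, and let
$$f(x,y,z)=\bigl(10(y-x),\ x(28-z)-y,\ xy-\tfrac83z\bigr).$$
Building on Tucker's theorem [25], the geometric structure in (L1) and (L2) is established for this field in [5, §§2.1–2.2 and Remark 2.3]; see also [18]. The stable bundle is at least $C^{1.278}$ [4].

Both theorems therefore apply on any smooth connected trapping neighbourhood whose closure lies in the basin. They also apply on a large absorbing ellipsoid, provided that the two saddle-foci are the only bounded complete orbits outside the basin. We do not prove this last condition.

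The uniform gap also limits how well smooth functions, such as neural networks, can approximate the eigenfunctions.

**Corollary 5.1.** *Under the hypotheses of Theorem 2.1, let $D$ be small. Let $Q$ be any backward eigenfunction with nonzero eigenvalue and $\|Q\|_{L^2(P_0)}=1$. If $\|Q-u\|_{L^2(P_0)}\le1/2$, then $\operatorname{Lip}(u)\ge cD^{-1/2}$, where $c>0$ is independent of $D$ and $Q$.*

*Proof.* Let $\gamma_0>0$ be the uniform gap, and let $X$ be stationary. By (3.7), $P_0$ gives mass $O(D^\infty)$ to the complement of $O$. So $\mathbb E|X_t-\varphi_tX_0|^2\le C_tD$ for fixed $t$.

In $\mathbb E[Q(X_t)\bar u(X_t)]$, replace $u(X_t)$ by $u(\varphi_tX_0)$, and condition on $X_0$. This gives
$$\Bigl|\int Q\bar u\,P_0\Bigr|\le e^{-\gamma_0t}\|u\|_{L^2(P_0)}+C_t\sqrt D\,\operatorname{Lip}(u).$$
The left side is at least $1/2$, and $\|u\|_{L^2(P_0)}\le3/2$. Choose $t$ with $e^{-\gamma_0t}\le1/6$. ∎

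## 6. Discussion

We have shown that the slow spectrum of a noisy Lorenz attractor is determined by the deterministic flow as the noise vanishes. Finitely many modes govern the transition density, and their decay rates remain positive. This differs from a limit cycle, whose quality factor diverges in the same limit. In the Lorenz case, the chaotic variation of the return time continues to diffuse the phase.

Theorem 2.2 gives a rigorous form of the observation in [16] that a chaotic system can have a $Q$-phase, for an open set of drifts and all weak noise. The limiting $Q$-function is a distribution. Its local averages follow a geometric phase, while its pointwise argument oscillates on every ball.

Two limitations remain. First, we have not proved that the slowest nontrivial mode is complex for the classical field with $R=0$, and we do not address the value $D=5$ used in [16]. For the classical field we prove the uniform gap and the convergence of the spectrum, with a rate $\gamma$ that is not explicit. Locating its first resonance would probably require a validated computation. Second, we work on a bounded domain with reflection. A result for the classical equations on all of $\mathbb R^3$ would need information about the flow outside the basin.
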